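\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\oW}{\overline{\mathsf{WADD}}}
\newcommand{\ARL}{\mathsf{ARL}}
\newcommand{\Asy}{\textup{\textsc{[Asy($H$)]}}}
\newcommand{\Mem}{\textup{\textsc{[Mem($m$)]}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
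\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{High-Dimensional Gaussian Change Detection with Quadratic Memory: The Exact First-Order Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how quickly a change in a $p$-variate normal sequence can be detected by a procedure that retains only $mp^2$ nats between samples. The pre-change law is standard normal. The post-change parameters are unknown: the mean has norm $O(\sqrt p)$, and the covariance has limiting spectrum $H$ and eigenvalues in a fixed compact subset of $(0,\infty)$. The average run length must be at least $e^b$, where $b/p^2\to\infty$ and $\log b=o(p^2)$. We show that the least Lorden delay over all such procedures, in the worst case over the post-change eigenvectors, is asymptotic to $b/(p[D_\infty-\cD_H(m)])$ whenever the bracket is positive. Here $D_\infty$ is the normalized Kullback--Leibler divergence of the change, and $\cD_H$ is a distortion--rate function defined by spherical integrals. A single procedure attains this delay for every $H$. Its core is a one-pass covariance estimator that reaches the distortion--rate limit from any $N\gg p$ samples and never exceeds the memory budget while learning. For Marchenko--Pastur spectra we obtain the whole memory--delay curve in closed form.
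\end{abstract}

\section{Introduction}
Let $x_1,x_2,\ldots\in\RR^p$ be independent observations, arriving one at a time, with
\begin{equation}\label{eq:data}
x_t\sim\begin{cases}\cN(0,I),& t\le\nu,\\ \cN(\mu,\Sigma),& t>\nu.\end{cases}
\end{equation}
The dimension $p$ is large, and neither the change point $\nu$ nor the pair $(\mu,\Sigma)$ is known. Quickest change detection (QCD) seeks the shortest delay compatible with a mean time $e^b$ to a false alarm. With known parameters this delay is about $b/(pD_\infty)$, where $pD_\infty$ is the Kullback--Leibler (KL) divergence of the change.

Malinas, Song, Robinson and Hero \cite{msrh} studied what is lost when the parameters are estimated from a window of $n\asymp p$ samples. For $b\gg p^2$ they found that $D_\infty$ is reduced by the normalized high-dimensional KL divergence (NHDKL) between the true and estimated post-change laws, and they minimized this loss over shrinkage estimators. In that regime the delay is much longer than $p$, so there are enough data to estimate $\Sigma$ consistently. The loss is therefore a price paid for keeping only $O(p^2)$ numbers. We ask what the least possible price is when the memory may be used in any way at all.

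We prove two main results, under the assumptions of Section~\ref{sec:main}. First, with $mp^2$ nats of memory the least loss is exactly a distortion--rate function $\cD_H(m)$ of the post-change spectrum $H$. The lower bound covers every finite-state procedure (Theorem~\ref{thm:lower}), and one procedure attains it without knowing $H$ (Theorem~\ref{thm:upper}). Second, $\cD_H(m)$ is the exact minimax KL risk of one-pass estimation with this memory, and any $N\gg p$ samples suffice to reach it (Theorem~\ref{thm:learn}).

Ordinary source coding gives neither direction. An optimal encoder inspects all of $\Sigma$, whereas our machine has no room for $\Sigma$ and sees it only through samples. We show that an optimal description can be built in place, with negligible extra storage. In the other direction, a state of the machine need not represent a Gaussian law, and we must show that non-Gaussian predictions gain nothing to first order.

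Other work on online covariance monitoring, such as \cite{lili,bao,moen}, analyzes particular statistics or gives delay rates. Inference with finite memory goes back to Hellman and Cover \cite{hc} and is surveyed in \cite{bos}. Memory constraints can greatly increase sample complexity \cite{raz}. For correlation and spike problems, memory--sample bounds appear in \cite{ds,garg,mcj}, up to constant or larger factors. We know of no earlier sharp constant for covariance detection or estimation when the memory is proportional to the number of parameters.

The proofs draw on several existing ideas. The estimator runs a discretized stochastic localization \cite{eldan,ams} and encodes its increments, as in diffusion-based compression \cite{theis}. The increments are coded by Gaussian extremes, as in \cite{vst,nw}. Multiplying a thin matrix by $\Sigma$ from fresh samples is the basic step of streaming PCA \cite{mcj}. The converse combines Lai's change of measure \cite{lai}, a pinning argument in the spirit of \cite{mon}, and an inequality of Ledoux, Nourdin and Peccati \cite{lnp}. The asymptotics of spherical integrals come from \cite{gz,bgh}. All proofs are in the appendices.

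\section{Non-Bayesian Quickest Change Detection}
We use Lorden's criterion \cite{lorden}. For a possibly randomized stopping time $\tau$, the worst average detection delay and the average run length are
\[
\WADD_{\mu,\Sigma}(\tau)=\sup_{\nu\ge0}\operatorname*{ess\,sup}\E_\nu[(\tau-\nu)^+\mid\mathcal F_\nu],
\qquad \ARL(\tau)=\E_\infty[\tau].
\]
Here $\mathcal F_\nu$ is generated by the observations and the randomization up to time $\nu$. Write $f_{\mu,\Sigma}$ for the density of $\cN(\mu,\Sigma)$, and let $f_0=f_{0,I}$. When $(\mu,\Sigma)$ is known, Page's CuSum rule \cite{page} minimizes $\WADD$ for a given $\ARL$ \cite{mous}. At $\ARL=e^b$ its delay is asymptotic to $b/D_p$, where
\[
D_p=D(f_{\mu,\Sigma}\Vert f_0)=\tfrac12\big[|\mu|^2+\tr\Sigma-\log\det\Sigma-p\big].
\]

Logarithms are natural. We write $\|X\|$ and $\|X\|_F$ for the operator and Frobenius norms. For symmetric $p\times p$ matrices we put $\ip XY=p^{-1}\tr(XY)$ and $\|X\|_2=\ip XX^{1/2}$. The empirical distribution of the eigenvalues of $X$ is denoted by $H_X$.

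\section{Window-Limited Asymptotic QCD}
The window-limited CuSum of \cite{xmx} replaces $(\mu,\Sigma)$ in the likelihood ratio by estimates from the last $n$ samples. The analysis in \cite{msrh} takes $p/n\to\gamma$ and $b/p^2\to\infty$, and uses the sample mean together with a shrinkage covariance estimator. Under regularity conditions it gives
\begin{equation}\label{eq:msrh}
p\,b^{-1}\WADD\longrightarrow[D_\infty-\cD]^{-1},
\end{equation}
where $D_\infty=\lim D_p/p$ and $\cD$ is the NHDKL of the estimator. The NHDKL is the limit of $L(\hat\Sigma^{-1},\Sigma)$, where
\[
L(A,\Sigma)=p^{-1}D(f_{0,\Sigma}\Vert f_{0,A^{-1}})=\tfrac12\big[\ip A\Sigma-p^{-1}\log\det(A\Sigma)-1\big].
\]
Three choices are fixed in \eqref{eq:msrh}: the memory holds raw samples, the estimate shrinks their eigenvalues, and the stopping rule is a plug-in CuSum. We now remove all three.

\section{Finite-Memory Asymptotic QCD}\label{sec:main}
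\begin{definition}[Machines]
A machine with memory $M$ has at most $e^M$ states and a fixed initial state. Its state $S_t$ is a measurable function of $S_{t-1}$, $x_t$ and fresh independent randomness. A \emph{detector} is a machine with an absorbing alarm state, and $\tau$ is the time at which it enters that state. A \emph{learner} is a machine that reads $N$ independent samples from $f_{\mu,\Sigma}$ and outputs a density $\hat f$ determined by $S_N$.
\end{definition}
This is the usual finite-state model \cite{bos}. It charges for everything carried from one sample to the next. It does not charge for the fixed program, including read-only tables, or for computation within a transition. It contains every finite-precision implementation of a window-limited rule. Our lower bounds also hold when the transition rule depends on $t$. Our constructions keep their own clock in the state.

Fix $B\ge2$. Let $\KK$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[1/B,B]$, and let $\cP_p=\{(\mu,\Sigma):|\mu|^2\le Bp,\ \Sigma\in\KK\}$. We consider a sequence of problems indexed by $p\to\infty$, and usually omit the index.
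\begin{itemize}
\item[]\Asy\ The parameters satisfy $(\mu,\Sigma)\in\cP_p$, $H_\Sigma\to H$ weakly, and $D_p/p\to D_\infty$.
\item[]\Mem\ The memory satisfies $M/p^2\to m\in(0,\infty)$.
\end{itemize}
No regularity of $H$ is assumed. In particular, it may have atoms.

\subsection{Finite-Memory Asymptotic Optimization Framework}
A detector built for one particular $\Sigma$ has nothing to learn. We therefore judge a detector by its worst case over the eigenvectors,
\[
\oW(\tau)=\sup_{U\in O(p)}\WADD_{\mu,U\Sigma U^\top}(\tau),
\]
and minimize this quantity over detectors with memory $M$ and $\ARL\ge e^b$.

For $A,\Sigma\in\KK$ and $\lambda\in\RR$, put $A_U=UAU^\top$ and
\begin{equation}\label{eq:Lam}
\Lambda_p(\lambda)=\Lambda_p(\lambda;A,\Sigma)=p^{-2}\log\int_{O(p)}e^{-\lambda p^2L(A_U,\Sigma)}\,\dd U,
\end{equation}
where $\dd U$ is the Haar probability measure. Up to an explicit factor, the integral is a Harish-Chandra--Itzykson--Zuber spherical integral. If $H_A\to Q$ and $H_\Sigma\to H$, then $\Lambda_p(\lambda)$ has a limit $\Lambda_{Q,H}(\lambda)$ \cite{gz,bgh}.

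\begin{definition}[Distortion--rate function]
For $m>0$, let
\begin{equation}\label{eq:DR}
\cD_H(m)=\inf_Q\ \sup_{\lambda>0}\ \frac{-\Lambda_{Q,H}(\lambda)-m}{\lambda},
\end{equation}
where $Q$ ranges over the probability measures on $[1/B,B]$.
\end{definition}
One may think of $Q$ as the spectrum of a stored precision matrix, and of $m$ as the rate spent on its eigenvectors. The choice $Q=\delta_1$ shows that $\cD_H(m)\le D_\infty$. We use the convention $1/0=\infty$.

\begin{theorem}\label{thm:lower}
Assume \Asy\ and \Mem, and let $b\to\infty$. Every sequence of detectors with memory $M$ and $\ARL(\tau)\ge e^b$ satisfies
\[
\liminf_{p\to\infty}\ p\,b^{-1}\,\oW(\tau)\ \ge\ [D_\infty-\cD_H(m)]^{-1}.
\]
This holds even if the detectors depend on $\mu$ and on the eigenvalues of $\Sigma$.
\end{theorem}

\subsection{Finite-Memory Asymptotically Optimal QCD Procedure}
The main step toward a matching procedure is the following result on estimation.

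\begin{theorem}\label{thm:learn}
Assume \Mem.
\begin{enumerate}
\item Under \Asy, every sequence of learners with memory $M$, whatever their sample sizes, satisfies
\[
\liminf_{p\to\infty}\ \sup_{U\in O(p)}p^{-1}\E\,D(f_{\mu,U\Sigma U^\top}\Vert\hat f)\ge\cD_H(m).
\]
\item If $N/p\to\infty$, there are learners with memory $M$ and sample size $N$, depending only on $(p,B,M,N)$ and $m$, such that $\hat f=f_{\hat\mu,\hat\Sigma}$ with $(\hat\mu,\hat\Sigma)\in\cP_p$, and
\[
\limsup_{p\to\infty}\ \sup_{(\mu,\Sigma)\in\cP_p}\Big[p^{-1}\E\,D(f_{\mu,\Sigma}\Vert\hat f)-\cD_{H_\Sigma}(m)\Big]\le0.
\]
\end{enumerate}
\end{theorem}
The two parts together show that $\cD_H(m)$ does not change when $B$ is enlarged.

The learner repeats a randomized trial until a validation sample accepts the result. Call $G$ a \emph{GOE matrix} if it is symmetric and its coordinates $\sqrt p\,G_{ii}$ and $\sqrt{2p}\,G_{ij}$, $i<j$, are independent standard normal. Let $\clip_R$ truncate eigenvalues to $[-R,R]$.

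\begin{definition}[Trial]\label{def:trial}
Fix a step size $h$, a radius $R$, an integer $K$, a finite set $\Pi$ of polynomials and a finite grid of nonnegative numbers, none of which depends on $p$. Draw uniformly an \emph{advice string}. It consists of a grid point $\lambda_0$, an index $0\le k_*<K$, and polynomials $P_k,\tilde P_k\in\Pi$ for $0\le k<K$. Starting from $Y_0=0$, for $k<k_*$ set
\begin{equation}\label{eq:rec}
v_k=P_k(Y_k-\lambda_0\Sigma/2)-\tilde P_k(Y_k),\qquad
Y_{k+1}=\clip_R\big(Y_k+h\tilde P_k(Y_k)+\sqrt h\,\Gamma_k\big).
\end{equation}
Here $\Gamma_k$ is a codeword, selected from the samples by Lemma~\ref{lem:step}, that is close to $\sqrt h\,v_k$ plus a GOE matrix. The trial outputs the precision estimate $\hat A=\tilde P_{k_*}(Y_{k_*})$.
\end{definition}
The matrices $Y_k$ are never stored, since they are functions of the advice and the codeword indices. The matrix $v_k$ is not stored either. It is estimated and encoded a few columns at a time, at a cost of about $p^2h\|v_k\|_2^2/2$ nats. This is possible because $v_k$ is a polynomial of bounded degree in $\Sigma$ and $Y_k$. The proof shows that such polynomials can follow the gradient of the logarithm of the spherical integral, and that the costs then add up to the optimal rate.

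\begin{definition}[Learn-and-monitor CuSum]
Let $N=\lceil p(b/p^2)^{1/3}\rceil$ and $N'=\lceil p(b/p^2)^{2/3}\rceil$, and divide time into cycles of length $N+N'$. In each cycle, run the learner of Theorem~\ref{thm:learn} afresh on the first $N$ samples. On the other $N'$ samples, update
\[
W_t=\big(W_{t-1}+\lfloor\log(\hat f(x_t)/f_0(x_t))\rfloor\big)^+ .
\]
The statistic starts at $W_0=0$ and is held fixed during learning. Stop at $\tau^*=\inf\{t:W_t\ge b\}$. The learner receives all the memory except the $O(\log b)$ nats used for $W_t$ and the clock.
\end{definition}

\begin{theorem}\label{thm:upper}
Assume \Mem, $b/p^2\to\infty$ and $\log b=o(p^2)$. For large $p$, the detector $\tau^*$ has memory $M$ and $\ARL(\tau^*)\ge e^b$. For every $H$ and every parameter sequence satisfying \Asy,
\[
\lim_{p\to\infty}\ p\,b^{-1}\,\oW(\tau^*)=[D_\infty-\cD_H(m)]^{-1}.
\]
\end{theorem}

\begin{remark}
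For any fixed accuracy, the learner uses a read-only table of size polynomial in $p$. Each transition takes polynomially many arithmetic operations and spectral decompositions. The constants are very large, and the procedure is not proposed for practical use.
\end{remark}

\subsection{Evaluation of the Memory--Delay Tradeoff}
Define
\[
\cD_H^0=\frac12\Big[\log\!\int x\,H(\dd x)-\int\log x\,H(\dd x)\Big],\qquad
\cE(H)=\frac12\iint\log\frac{|x-y|}{\sqrt{xy}}\,H(\dd x)H(\dd y).
\]
For the Marchenko--Pastur law $\mathrm{MP}_\gamma$ with ratio $\gamma\in(0,1)$, these two quantities are
\[
\phi(\gamma)=\frac12\Big[1+\frac{1-\gamma}{\gamma}\log(1-\gamma)\Big],\qquad
\chi(\gamma)=\frac{\log\gamma-1}{4}+\frac{1+\gamma}{2\gamma}\,\phi(\gamma).
\]

\begin{proposition}\label{prop:eval}
Let $H$ be supported in $[1/B,B]$, and let $m>0$.
\begin{enumerate}
\item For a constant $C=C(B)$, we have $\cD_H^0-Cm\le\cD_H(m)\le\min\{\cD_H^0,\,Ce^{-4m}\}$.
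\item For every $\gamma\in(0,1)$, we have $\cD_H(m)\ge\phi(\gamma)+\gamma[\cE(H)-\chi(\gamma)-m]$. Suppose that $H$ is the limiting spectrum of sample covariance matrices with ratio $\gamma$ and a population spectrum compactly supported in $(0,\infty)$. If $m=\cE(H)-\chi(\gamma)$, then $\cD_H(m)=\phi(\gamma)$.
\item Assume \Asy\ and $\cE(H)>-\infty$. There is $c=c(B,H)>0$ with the following property. For each $\gamma\in(0,1]$, every Gaussian density estimate $\hat f$ computed from at most $p/\gamma$ exactly stored samples has $\sup_U p^{-1}\E D(f_{\mu,U\Sigma U^\top}\Vert\hat f)\ge c\gamma-o(1)$.
\end{enumerate}
\end{proposition}
Part 2 is a form of Shannon's lower bound \cite{berger}, with a Wishart backward channel. When $\cE(H)>-\infty$, the proposition shows that a small loss $\eps$ requires $\frac14\log(1/\eps)+O(1)$ nats per $p^2$, and that this suffices. A window needs at least $c/\eps$ stored numbers per $p^2$ for the same loss, whatever estimator is applied to it.

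\begin{corollary}\label{cor:mp}
In Theorem~\ref{thm:upper}, let $\mu=0$ and $H=\mathrm{MP}_{\gamma_0}$ with $\gamma_0\in(0,1)$. For every $m>0$, the optimal delay is asymptotic to
\[
\frac{b}{p\,[\phi(\gamma_0)-\phi(\gamma)]},
\]
where $\gamma\in(0,\gamma_0)$ is the unique solution of $\chi(\gamma_0)-\chi(\gamma)=m$.
\end{corollary}

\section{Conclusion}
For the model \eqref{eq:data} with bounded spectrum, memory $mp^2$, $b\gg p^2$ and $\log b=o(p^2)$, we identified the optimal first-order delay over all detectors. It has the form \eqref{eq:msrh}, with the NHDKL of a particular estimator replaced by the distortion--rate function. Having to learn the covariance from a stream, inside the same memory, costs nothing further. The exact tradeoff for $b=O(p^2)$, where samples and memory are both scarce, is not settled here.

\appendices
\section{Regularity of Spherical Integrals}
On $\KK\times\KK$ we have $0\le L\le B^2$. Also, $L$ is $B$-Lipschitz in each argument for the normalized trace norm, hence for $\|\cdot\|_2$. Thus $\Lambda_p(\lambda)$ is $B^2$-Lipschitz in $\lambda$, and $B|\lambda|$-Lipschitz in $H_A$ and in $H_\Sigma$ for the Wasserstein-1 distance. By compactness,
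\begin{equation}\label{eq:unif}
\Lambda_p(\lambda;A,\Sigma)-\Lambda_{H_A,H_\Sigma}(\lambda)\to0\quad\text{uniformly over $A,\Sigma\in\KK$ and bounded $\lambda$.}
\end{equation}
It also follows that $\cD_H(m)$ is $B$-Lipschitz in $H$. The supremum in \eqref{eq:DR} is a convex nonincreasing function of $m\ge0$ with values in $[0,B^2]$. Therefore
\begin{equation}\label{eq:cont}
0\le\cD_H(m')-\cD_H(m)\le B^2(1-m'/m),\qquad 0<m'\le m.
\end{equation}

For $A\in\KK$ and symmetric $X$, define
\[
\Phi(X)=p^{-2}\log\int_{O(p)} e^{p^2\ip{A_U}{X}}\,\dd U .
\]
This function is smooth and convex, and $\Phi(0)=0$. Its gradient $a(X)$ for $\ip\cdot\cdot$ is the mean of $A_U$ under the tilted law of $U$. Hence $a(X)\in\KK$, and $\log\det a(X)\ge\log\det A$ by concavity.

We use two published facts. Let $A$ and $X$ be sequences of symmetric matrices with bounded norms and convergent spectra. Let $U$ be Haar orthogonal for $\beta=1$ and Haar unitary for $\beta=2$.
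\begin{itemize}
\item[(S1)] The quantity $(\beta p^2)^{-1}\log\E\exp\{\frac{\beta p}{2}\tr(UAU^*X)\}$ converges. The limit depends only on the two limiting spectra, and not on $\beta$ \cite{gz}, \cite[Eq.~(1.2) and Sec.~2]{bgh}.
\item[(S2)] For $\beta=2$ and nonreal $z$, the mean of $p^{-1}\tr(UAU^*(z-X)^{-1})$ under the corresponding tilted law converges. The limit depends only on $z$ and the limiting spectra \cite[Eq.~(1.14) and Thm.~2.11]{bgh}.
\end{itemize}
They imply the following (compare \cite[Sec.~2.3]{bgh}).
\begin{itemize}
\item[(S3)] For Lipschitz $f$, the function $g(t)=\lim_p\Phi(X+tf(X))$ is differentiable at $0$.
\end{itemize}
Indeed, by (S1) applied to $2A$, the function $g$ is also the limit of its convex unitary analogues $g_p$. On a compact interval, $f$ is a uniform limit of linear combinations of the functions $(z-x)^{-1}$. So (S2), applied to $X+t_pf(X)$, shows that $g_p'(t_p)$ has the same limit for every sequence $t_p\to0$. A kink of $g$ at $0$ would contradict this for $\pm t_p$ with $t_p\downarrow0$ slowly enough.

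\begin{lemma}\label{lem:reg}
Fix $R,\eta>0$. The following hold for large $p$, uniformly in $A\in\KK$ and in symmetric $X,X'$ of norm at most $R$.
\begin{enumerate}
\item There is a finite set $\Pi=\Pi(B,R,\eta)$ of polynomials mapping $[-R,R]$ into $[1/B,B]$ such that $\|a(X)-P(X)\|_2\le\eta$ for some $P\in\Pi$.
\item There is $\delta=\delta(B,R,\eta)>0$ such that $\|X-X'\|_2\le\delta$ implies $\|a(X)-a(X')\|_2\le\eta$.
\item Fix $0<h\le h_0(B,R,\eta)$, and let $G$ be a GOE matrix. Uniformly in $V\in\KK$, with probability $1-o(1)$,
\[
\Big|\Phi(X+hV+\sqrt h\,G)-\Phi(X)-h\ip{a(X)}V-\tfrac h2\big(\|A\|_2^2-\|a(X)\|_2^2\big)\Big|\le\eta h.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
1) We have $a(UXU^\top)=Ua(X)U^\top$. We may therefore take $X$ diagonal, with entries $x_1\le\dots\le x_p$. Conjugation by sign matrices shows that $a(X)$ is diagonal too, with entries $a_i$ say. Differentiating the same identity along rotations of the $(i,j)$ plane gives
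\[
a_j-a_i=w_{ij}(x_j-x_i),\qquad w_{ij}=2p\Var\big((A_U)_{ij}\big)\ge0,
\]
where the variance is under the tilted law. Thus $a_i$ is nondecreasing in $i$, and $\sum_{i<j}w_{ij}\le p\tr A^2\le B^2p^2$.

Fix $\alpha>0$ and let $k=\lceil\alpha p\rceil$. Put $a_i=a_1$ for $i<1$ and $a_i=a_p$ for $i>p$. Suppose $i+k<j-k$. For $i'\in[i,i+k]$ and $j'\in[j-k,j]$ we have $a_{j-k}-a_{i+k}\le w_{i'j'}(x_j-x_i)$. Averaging over these pairs gives
\[
a_{j-k}-a_{i+k}\le(B/\alpha)^2(x_j-x_i).
\]
Let $\psi(x)=\max_{1\le j\le p}[a_{j-k}-(B/\alpha)^2(x_j-x)^+]$, truncated to $[1/B,B]$. This function is $(B/\alpha)^2$-Lipschitz. The term $j=i$ gives $\psi(x_i)\ge a_{i-k}$, while monotonicity and the last display give $\psi(x_i)\le a_{i+k}$. Consequently, for $p\ge1/\alpha$,
\begin{equation}\label{eq:psi}
\|a(X)-\psi(X)\|_2^2\le\frac Bp\sum_{i=1}^p(a_{i+k}-a_{i-k})\le4\alpha B^2 .
\end{equation}
The possible functions $\psi$ form a totally bounded subset of $C[-R,R]$. Take $\alpha$ small, choose a finite net of this set, and replace its members by Bernstein polynomials of high degree. These preserve the range.

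2) Suppose not. Then along a sequence $p\to\infty$ we have $\|X-X'\|_2\to0$, while $\Delta=a(X)-a(X')$ satisfies $\|\Delta\|_2>\eta$. Pass to a subsequence on which all the spectra converge. By \eqref{eq:psi} and the Arzel\`a--Ascoli theorem, on a further subsequence there are fixed Lipschitz functions $\psi_1,\psi_2$ with
\[
\|a(X)-\psi_1(X)\|_2\le\eta/3,\qquad\|a(X')-\psi_2(X')\|_2\le\eta/3 .
\]
Put $f=\psi_1-\psi_2$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant for $\|\cdot\|_2$. Hence $\|\Delta-f(X)\|_2\le2\eta/3+o(1)$ and $\|f(X)-f(X')\|_2\to0$.

The convex functions $t\mapsto\Phi(X+tf(X))$ and $t\mapsto\Phi(X'+tf(X'))$ have the same limit. By (S3), so do their derivatives at $0$. Thus $\ip\Delta{f(X)}\to0$, and $\|\Delta\|_2^2\le(2\eta/3)\|\Delta\|_2+o(1)$. This is a contradiction.

3) Since $\|A_U\|_2=\|A\|_2$, the Laplacian of $\Phi$ for $\ip\cdot\cdot$ is $p^2(\|A\|_2^2-\|a\|_2^2)$. The matrix $G$ has variance $p^{-2}$ in each unit direction. With $X_t=X+tV+\sqrt t\,G$, the heat equation gives
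\[
\frac{\dd}{\dd t}\E\,\Phi(X_t)=\E\Big[\ip{a(X_t)}V+\tfrac12\big(\|A\|_2^2-\|a(X_t)\|_2^2\big)\Big].
\]
With probability $1-o(1)$ we have $\|G\|\le2$, and then $\|X_t-X\|\le Bh+2\sqrt h$ for $t\le h$. Apply part 2 with radius $R+1$ and a smaller tolerance. For small $h$ and large $p$, the right side stays within $\eta/2$ of its value at $t=0$. Finally, $\Var\Phi(X_h)\le hB^2/p^2$ by the Gaussian Poincar\'e inequality.
\end{proof}

\section{Lower Bounds}
In this appendix $\pi$ is the law of $\Xi=U\Sigma U^\top$ for Haar $U$. The Donsker--Varadhan inequality gives, for every law $\rho\ll\pi$, every $A\in\KK$ and every $\lambda>0$,
\begin{equation}\label{eq:DV}
\E_\rho L(A,\Xi)\ge\frac{-\Lambda_p(\lambda;A,\Sigma)-p^{-2}D(\rho\Vert\pi)}{\lambda}.
\end{equation}

We also use the HSI inequality \cite[Thm.~2.2]{lnp}. Let $q$ be a smooth centered density on $\RR^p$ with a Stein kernel $\mathsf T$, meaning that $\E_q[y\,\varphi(y)]=\E_q[\mathsf T(y)\nabla\varphi(y)]$ for all test functions $\varphi$. Put $\mathsf S^2=\E_q\|\mathsf T-I\|_F^2$ and $\mathsf J=\E_q|\nabla\log(q/f_0)|^2$. Then
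\begin{equation}\label{eq:HSI}
D(q\Vert f_0)\le\tfrac12\mathsf S^2\log(1+\mathsf J/\mathsf S^2)\le\tfrac12\mathsf S\sqrt{\mathsf J}.
\end{equation}

\begin{lemma}\label{lem:info}
Assume \Asy\ and fix $m>0$. Let $\Xi\sim\rho$, where $\dd\rho/\dd\pi\le e^{mp^2}$, and let $x\sim\cN(\mu,\Xi)$ given $\Xi$. Uniformly over such $\rho$, the mutual information satisfies $p^{-1}\mathsf I(\Xi;x)\ge\cD_H(m)-o(1)$.
\end{lemma}
\begin{proof}
We may take $\mu=0$. Let $x_1,x_2,\dots$ be conditionally independent copies of $x$. Given $x_1,\dots,x_j$, let $\rho_j$ be the law of $\Xi$, let $\Xi_j\in\KK$ be its mean, and let $q_j$ be the density of $x_{j+1}$. The martingale $(\Xi_j)$ has orthogonal increments. So, with $k=\lfloor\sqrt p\rfloor$, some $j<k$ satisfies $\E\|\Xi_{j+1}-\Xi_j\|_F^2\le B^2p/k$. For this $j$, since conditioning reduces entropy,
\begin{equation}\label{eq:pin}
\mathsf I(\Xi;x)\ge\mathsf I(\Xi;x_{j+1}\mid x_1,\dots,x_j)=p\,\E L(\Xi_j^{-1},\Xi)-\E D(q_j\Vert f_{0,\Xi_j}).
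\end{equation}

Condition on $x_1,\dots,x_j$, and let $y=\Xi_j^{-1/2}x_{j+1}$. Gaussian integration by parts given $\Xi$ shows that $\Xi_j^{-1/2}\Xi_{j+1}\Xi_j^{-1/2}$ is a Stein kernel for $y$. Hence $\E\mathsf S\le B^2\sqrt{p/k}$. The law of $y$ is a mixture of laws $\cN(0,\Omega)$ with eigenvalues in $[B^{-2},B^2]$. Each of these has $\mathsf J=\tr(\Omega+\Omega^{-1}-2I)\le B^2p$, and $\mathsf J$ is convex in the law. By \eqref{eq:HSI}, the last term of \eqref{eq:pin} is at most $B^3p/(2\sqrt k)=o(p)$.

Next, $D(\rho_j\Vert\pi)\le mp^2+D(\rho_j\Vert\rho)$, and $\E D(\rho_j\Vert\rho)=\mathsf I(\Xi;x_1,\dots,x_j)=O(kp)=o(p^2)$. For fixed $\eta>0$, it follows that $D(\rho_j\Vert\pi)\le(m+\eta)p^2$ with probability $1-o(1)$. On this event, \eqref{eq:DV} gives
\[
\E_{\rho_j}L(\Xi_j^{-1},\Xi)\ge\inf_{A\in\KK}\sup_{\lambda>0}\frac{-\Lambda_p(\lambda;A,\Sigma)-m-\eta}{\lambda}\ge\cD_H(m+\eta)-o(1).
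\]
For the last step, take a subsequence along which the spectra of near-minimizers converge, and pass to the limit for each fixed $\lambda$. Off the event, use $L\ge0$. Now let $\eta\downarrow0$, using \eqref{eq:cont}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}, part 1]
Let $\Xi\sim\pi$ and fix $\eta>0$. Call a value $s$ of the state \emph{heavy} if it has probability at least $e^{-(m+\eta)p^2}$. The other values have total probability at most $e^{M-(m+\eta)p^2}=o(1)$. The posterior $\rho_s$ of $\Xi$ given $s$ has density at most $1/\PP(s)$ with respect to $\pi$. So Lemma~\ref{lem:info} applies to every heavy $s$, with $m+\eta$ in place of $m$. For any density $\hat f$, the average $\E_{\rho_s}D(f_{\mu,\Xi}\Vert\hat f)$ is at least the mutual information in that lemma. Average over $s$, and let $p\to\infty$ and then $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
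Put $w=\oW(\tau)\ge1$. It suffices to consider a subsequence on which $pw/b$ is bounded. Fix $\kappa>1$ and let $T=\lceil\kappa w\rceil$, so that $\log T=o(b)$. There is a multiple $\nu$ of $T$ with $\PP_\infty(\tau>\nu)>0$ and
\[
\PP_\infty(\tau\le\nu+T\mid\tau>\nu)\le2Te^{-b}.
\]
Otherwise we would have $\ARL\le T\sum_{j\ge0}(1-2Te^{-b})^j=e^b/2$.

Let $\PP^0$ be the law with no change, and let $\PP^1$ be the law with a change at $\nu$ to $\cN(\mu,\Xi)$, where $\Xi\sim\pi$. Condition both on $\tau>\nu$, an event that is independent of $\Xi$. Let $d_t$ be the KL divergence between the laws of $S_{\nu+t}$ under $\PP^1$ and $\PP^0$. Then $d_0=0$. By the chain rule and data processing,
\[
d_{t+1}\le d_t+\sum_{s\ne\mathrm{alarm}}\PP^1(S_{\nu+t}=s)\,D(q_{t,s}\Vert f_0),
\]
where $q_{t,s}$ is the $\PP^1$-density of the next sample given $S_{\nu+t}=s$. The alarm state is omitted because it ignores that sample.

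The divergence $D(f_{\mu,\Xi}\Vert f_0)=D_p$ does not depend on $U$. Therefore
\[
D(q_{t,s}\Vert f_0)=D_p-\mathsf I(\Xi;x_{\nu+t+1}\mid S_{\nu+t}=s).
\]
For heavy $s$, Lemma~\ref{lem:info} bounds this by $p[D_\infty-\cD_H(m+\eta)+o(1)]$. The other states contribute $o(p)$ in total at each step. Since $\sum_{t<T}\PP^1(\tau>\nu+t)\le w$ and $T=O(w)$, we obtain
\[
d_T\le wp\,[D_\infty-\cD_H(m+\eta)+o(1)].
\]
On the other hand, $\PP^1(\tau\le\nu+T)\ge1-1/\kappa$ by Markov's inequality. This event is determined by $S_{\nu+T}$, so data processing gives $d_T\ge(1-1/\kappa)(b-\log2T)-\log2$. Compare the two bounds, and let $p\to\infty$, then $\kappa\to\infty$ and $\eta\downarrow0$.
\end{proof}

\section{Construction of the Learner}
We first allow the machine a random read-only table, and fix the table at the end. The next lemma implements one step of \eqref{eq:rec}.

\begin{lemma}\label{lem:step}
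Fix $R,\bar\lambda,\zeta>0$, $h\in(0,1]$ and a finite set $\Pi$ of polynomials. Suppose that the state determines $\lambda_0\in[0,\bar\lambda]$, polynomials $P,\tilde P\in\Pi$, and a symmetric $Y$ with $\|Y\|\le R$. Put $v=P(Y-\lambda_0\Sigma/2)-\tilde P(Y)$.

There is a routine that uses a fresh random table, $O(p)$ fresh samples and at most $\zeta p^2$ nats of temporary storage. It appends to the state a record which, with the table, determines a symmetric matrix $\Gamma$. On an enlarged probability space there is a GOE matrix $G$, independent of everything preceding the routine, such that
\[
\|\Gamma-G-\sqrt h\,v\|_2\le\zeta,\qquad\text{length of the record}\le p^2\big(\tfrac h2\|v\|_2^2+\zeta\big)\ \text{nats}
\]
with probability $1-o(1)$. This is uniform in the inputs and in $(\mu,\Sigma)\in\cP_p$.
\end{lemma}
\begin{proof}
We choose a large constant $\kappa$ and then a small constant $\delta$. Split the columns into $\lceil p/w\rceil$ slabs of width at most $w=\lceil\delta p\rceil$. The slabs are estimated and encoded one after another, reusing the temporary storage. Let $E$ consist of the columns of $I$ in the current slab.

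\emph{Estimation.} Let $q\ge1$ bound the degrees in $\Pi$. Horner's rule computes $P(Y-\lambda_0\Sigma/2)E$ in at most $q$ updates of the form $V\leftarrow YV-\lambda_0\Sigma V/2+cE$. Each pair of samples gives a vector $z=(x-x')/\sqrt2\sim\cN(0,\Sigma)$. In each update, replace $\Sigma$ by the average $\hat S$ of $zz^\top$ over $n=\lceil\kappa p\rceil$ fresh pairs. There are $O(1)$ such averages in all. With probability $1-o(1)$, each satisfies $\|\hat S-\Sigma\|\le4B/\sqrt\kappa$. The result then has Frobenius error at most $C_0\sqrt{w/\kappa}$, where $C_0$ does not depend on $\kappa$ or $\delta$.

\emph{Finite precision.} Accumulate $\hat SV=(p/n)\sum ZZ^\top V$ over $O(1/\delta)$ batches $Z$, each with at most $w$ columns $z/\sqrt p$. With probability $1-o(1)$, the exact values of all the matrices $Z$, $V$ and of the partial sums have operator norm at most a constant $C_1$ that does not depend on $\delta$. We hold only three matrices: $V$, the current batch and the current partial sum. Their entries are rounded to multiples of $\theta/\sqrt p$, where $\theta=\delta^{q+1}$. The first sample of a pair is held in $O(p\log p)$ nats, with entries truncated at $\pm p$ and rounded to multiples of $1/p$. With probability $1-o(1)$ this truncation never acts, and each rounding of a matrix adds Frobenius error at most $\theta\sqrt w$.

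Whenever $Z$ or $V$ is read, truncate its singular values at $C_1$. This is the Frobenius projection onto a convex set containing the exact value, so it does not increase the error. On such sets the map $(Z,V)\mapsto ZZ^\top V$ is Lipschitz for the Frobenius norm, with a dimension-free constant. Hence one Horner update turns an error $e$ into an error of at most $(C/\delta)(e+\theta\sqrt w)$, with $C$ independent of $\delta$. All accumulated rounding errors are therefore $O(\delta\sqrt w)$.

For small $\delta$, the stored matrices thus have Frobenius norm at most $(C_1+1)\sqrt w$. The routine aborts if they do not. By a volume bound, each of them has at most $(C/\theta)^{pw}$ possible values. The temporary storage is $O(\delta\log(1/\delta))\,p^2+O(p\log p)$.

Subtract $\tilde P(Y)E$ from each computed slab, and let $\hat v$ be the symmetric matrix whose upper triangle is read from the results. Summing squared errors over the slabs gives $\|\hat v-v\|_2\le2C_0/\sqrt\kappa+O(\delta)$.

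\emph{Encoding.} Use the coordinates $\sqrt pX_{ii}$ and $\sqrt{2p}X_{ij}$, $i<j$, whose Euclidean norm is $p\|X\|_2$. Assign the coordinate $(i,j)$, $i\le j$, to the slab containing $j$. Let $u$ be the vector of coordinates of $\sqrt h\,\hat v$ in the current slab, so that $|u|=O(p)$. After an abort, set $u=0$. Write $u=|u|\bar u$ with $\bar u$ a unit vector, and put $n_u=1+\lfloor|u|^2/(2\log p)\rfloor$.

For each slab, the table contains independent standard normal vectors $g_{l,i}$, for $l\le p^2$ and $i\le p$. For each $l\le n_u$, choose $i_l$ to maximize $\bar u^\top g_{l,i}$. Record $n_u$ and $i_1,\dots,i_{n_u}$, which takes at most $|u|^2/2+O(\log p)$ nats. The coordinates of $\Gamma$ in this slab are
\[
\hat g=n_u^{-1/2}\sum_{l\le n_u}g_{l,i_l}.
\]
The selection does not affect the components orthogonal to $\bar u$. Let $g$ be $\hat g$ with its component along $\bar u$ replaced by an independent standard normal variable. Then $g$ is standard normal conditionally on everything earlier. The vectors $g$ of all the slabs therefore form a GOE matrix $G$ with the stated independence.

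The maximum of $p$ independent standard normal variables is $\sqrt{2\log p}+O(1)$ in $L^2$. Moreover, $\sqrt{2n_u\log p}$ is within $\sqrt{2\log p}$ of $|u|$. Hence $|\hat g-g-u|=O(\sqrt{n_u}+\sqrt{\log p})=o(p)$ in $L^2$. So $\|\Gamma-G-\sqrt h\,\hat v\|_2\to0$ in probability, and the whole record has length at most $p^2h\|\hat v\|_2^2/2+O(\log p)$. Taking $\kappa$ large and then $\delta$ small proves the lemma.
\end{proof}

Fix $0<\eps<\min\{1,m/6\}$. A trial is abandoned, with output $I$, if a routine aborts or if its records would exceed $(m-2\eps)p^2$ nats.

\begin{lemma}\label{lem:trial}
The parameters of Definition~\ref{def:trial}, and $\zeta\le\eps$, can be chosen as functions of $(B,m,\eps)$ so that the following holds. The output $\hat A$ always lies in $\KK$. For large $p$ and every $(\mu,\Sigma)\in\cP_p$,
\[
\PP\big(L(\hat A,\Sigma)\le\cD_{H_\Sigma}(m)+C\eps\big)\ge c,
\]
where $C=C(B,m)$ and $c=c(B,m,\eps)>0$.
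\end{lemma}
\begin{proof}
\emph{Step 1: the target.} Put $m'=m-3\eps$ and $\bar\lambda=m/\eps$. Take $Q$ within $\eps$ of the infimum that defines $\cD_{H_\Sigma}(m')$. Take $A\in\KK$ with $H_A$ within Wasserstein distance $B/p$ of $Q$. The matrix $A$ enters only the analysis. Set
\[
\Theta_t=-t\Sigma/2,\qquad c_p=-\tfrac12\big[p^{-1}\log\det(A\Sigma)+1\big],
\]
so that $\Lambda_p(t)=\Phi(\Theta_t)-tc_p$. Define
\[
\ell(t)=-\Lambda_p'(t)=\tfrac12\ip{a(\Theta_t)}\Sigma+c_p,\qquad r(t)=-\Lambda_p(t)-t\ell(t).
\]
The function $r$ is continuous, and $0\le r(t)\le B^2t$ for $t\ge0$. Choose $\lambda\in(0,\bar\lambda]$ with $r(\lambda)=m'$ if this is possible, and take $\lambda=\bar\lambda$ otherwise. In both cases $\lambda\ge\min\{\bar\lambda,m'/B^2\}$ and $\ell(\lambda)\le(-\Lambda_p(\lambda)-m')/\lambda+\eps$. By \eqref{eq:unif} and \eqref{eq:cont}, for large $p$,
\begin{equation}\label{eq:target}
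r(\lambda)\le m',\qquad\ell(\lambda)\le\cD_{H_\Sigma}(m)+3(1+B^2/m)\eps .
\end{equation}

\emph{Step 2: the parameters.} Let $\eps_1=\eps/(4\bar\lambda)$. By part 2 of Lemma~\ref{lem:reg}, there is $\sigma=\sigma(B,m,\eps)\in(0,1)$ such that $|\ell(t)-\ell(\lambda)|\le\eps_1$ whenever $|t-\lambda|\le\sigma$. Next choose a large $T$, and put
\[
\eta=T^{-2},\qquad R=BT+2\sqrt T .
\]
Apply Lemma~\ref{lem:reg} with radius $R+(\bar\lambda+1)B$ and tolerance $\eta$. This gives $\Pi$ and a step size $h\le1$, which we take so that $K=T/h$ is an integer. In particular $\hat A\in\KK$. Last, choose $\zeta$ and the mesh of the grid in $[0,\bar\lambda]$ small in terms of all the preceding parameters. Below, the constants in $O(\cdot)$ depend only on $B$ and $\bar\lambda$.

\emph{Step 3: a guided run.} Run \eqref{eq:rec} for all $K$ steps, ignoring the limit on the records, with advice supplied as follows. Let $\lambda_0$ be the grid point nearest to $\lambda$. With $G_j$ from Lemma~\ref{lem:step}, define
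\[
V_j=P_j(Y_j+\Theta_{\lambda_0})\in\KK,\qquad X_k=\sum_{j<k}\big(hV_j+\sqrt h\,G_j\big),\qquad
\alpha_k=a(X_k+\Theta_\lambda),\qquad\beta_k=a(X_k).
\]
The $G_j$ are independent GOE matrices, so with probability $1-o(1)$ we have $\|X_k\|\le R$ for all $k\le K$. At step $k$, use part 1 of Lemma~\ref{lem:reg} to choose $P_k$ and $\tilde P_k$ with
\[
\|P_k(X_k+\Theta_\lambda)-\alpha_k\|_2\le\eta,\qquad\|\tilde P_k(X_k)-\beta_k\|_2\le\eta .
\]
If $\|X_k\|>R$, choose them arbitrarily. These choices depend only on the past, so $G_k$ is independent of $(X_k,V_k)$. All the estimates that follow hold together with probability $1-o(1)$.

By Lemma~\ref{lem:step}, $Y_{k+1}=\clip_R(Y_k+hV_k+\sqrt h\,G_k+e_k)$ with $\|e_k\|_2\le\zeta$. The map $\clip_R$ is a contraction for $\|\cdot\|_2$ and fixes $X_{k+1}$. By induction, $\|Y_k-X_k\|_2\le K\zeta$. If $\zeta$ and the mesh are small enough, then $K\zeta\le1/T$ and
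\begin{equation}\label{eq:track}
\|V_k-\alpha_k\|_2\le2\eta,\qquad\|\tilde P_k(Y_k)-\beta_k\|_2\le2\eta .
\end{equation}
Thus the first $k$ records have total length at most $p^2(r_k+O(1/T))$, where
\[
r_k=\frac h2\sum_{j<k}\|\alpha_j-\beta_j\|_2^2 .
\]

\emph{Step 4: a potential that counts the memory.} For $t\in\{\lambda-\sigma,\lambda,\lambda+\sigma\}$, put $\Psi_t(X)=\Phi(X+\Theta_t)-\Phi(X)$ and $\alpha_k^t=a(X_k+\Theta_t)$. Apply part 3 of Lemma~\ref{lem:reg} at $X_k+\Theta_t$ and at $X_k$, and subtract. Using \eqref{eq:track},
\begin{align*}
\Psi_t(X_{k+1})-\Psi_t(X_k)&=h\ip{\alpha_k^t-\beta_k}{\alpha_k}-\tfrac h2\big(\|\alpha_k^t\|_2^2-\|\beta_k\|_2^2\big)+O(\eta h)\\
&=\tfrac h2\|\alpha_k-\beta_k\|_2^2-\tfrac h2\|\alpha_k-\alpha_k^t\|_2^2+O(\eta h).
\end{align*}
Since $\alpha_k^\lambda=\alpha_k$, summation gives
\begin{equation}\label{eq:pot}
\Psi_t(X_k)\le\Phi(\Theta_t)+r_k+O(1/T),\qquad\Psi_\lambda(X_k)=\Phi(\Theta_\lambda)+r_k+O(1/T).
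\end{equation}
We have $|\Psi_\lambda|\le\bar\lambda B^2/2$ everywhere, so $r_K=O(1)$. Hence some $k_*<K$ satisfies $\|\alpha_{k_*}-\beta_{k_*}\|_2=O(T^{-1/2})$. This index completes the guided advice.

\emph{Step 5: loss and rate.} Convexity of $\Phi$ gives $\Psi_t(X_{k_*})\ge\ip{\beta_{k_*}}{\Theta_t}$ and $\Psi_\lambda(X_{k_*})\le\ip{\alpha_{k_*}}{\Theta_\lambda}$. Put $\hat\ell=\frac12\ip{\beta_{k_*}}\Sigma+c_p$. Then \eqref{eq:pot} yields
\begin{equation}\label{eq:sub}
-t\hat\ell\le\Lambda_p(t)+r_{k_*}+O(T^{-1/2}),\qquad-\lambda\hat\ell=\Lambda_p(\lambda)+r_{k_*}+O(T^{-1/2}).
\end{equation}
Subtract the equality from the inequalities at $t=\lambda\pm\sigma$. The mean value theorem and the choice of $\sigma$ give
\[
|\hat\ell-\ell(\lambda)|\le\eps_1+O(T^{-1/2})/\sigma\le2\eps_1
\]
for large $T$. The equality in \eqref{eq:sub} now gives $r_{k_*}\le r(\lambda)+\eps/2+O(T^{-1/2})$. By \eqref{eq:target}, for large $T$ the first $k_*$ records fit within $(m-2\eps)p^2$ nats.

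Since $\log\det\beta_{k_*}\ge\log\det A$, we have $L(\beta_{k_*},\Sigma)\le\hat\ell$. With \eqref{eq:track}, this gives
\[
L\big(\tilde P_{k_*}(Y_{k_*}),\Sigma\big)\le\ell(\lambda)+2\eps_1+2B\eta\le\cD_{H_\Sigma}(m)+C\eps .
\]

\emph{Step 6: removing the guide.} Let $n_0$ be the number of advice strings, which does not depend on $p$. Run the real trial on the same samples and tables as the guided run. Its advice is uniform and independent of that run. So, conditionally on the guided run, the two strings agree with probability $1/n_0$. If they agree and the guided run succeeds, the real trial has the same output. We may take $c=1/(2n_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}, part 2]
\emph{Fixing the tables.} We use Newman's argument \cite{newman}. The set $\cP_p$ has a $1/p$-net of size $e^{O(p^2\log p)}$ for the distance $|\mu-\mu'|+\|\Sigma-\Sigma'\|_F$. Draw $p^3$ independent copies of the tables of a trial. By Hoeffding's inequality and a union bound, there is a realization for which the success probability, averaged over the copies, is at least $c/2$ at every point of the net. Fix this realization as part of the program. Each trial picks one copy at random and stores its index, in $3\log p$ nats.

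Moving the parameters by $1/p$ changes the law of $O(p)$ samples by $o(1)$ in total variation. It also changes $L(\hat A,\Sigma)$ and $\cD_{H_\Sigma}(m)$ by $o(1)$. After increasing $C$ by one, a trial therefore succeeds with probability at least $c/3$ throughout $\cP_p$.

\emph{Validation.} Choose $J$ with $(1-c/3)^J\le\eps$. After each trial, take one fresh vector $z\sim\cN(0,\Sigma)$, formed from a pair as above, and compute the score
\[
\frac{z^\top\hat Az-\log\det\hat A}{2p}=L(\hat A,\Sigma)+\frac{p^{-1}\log\det\Sigma+1}{2}+o_{\PP}(1).
\]
The middle term is the same for all trials, and the noiseless score lies in $[-B^2,B^2]$. Go through the levels in $\eps\mathbb Z\cap[-B^2,B^2+2]$ in increasing order, running $J$ trials at each level. Keep the first output whose score is at most the current level, and erase each rejected trial. If none is kept, output $I$.

There are $O(1)$ trials, so all scores are accurate to within $\eps$ with probability $1-o(1)$. Let $y$ be the smaller of $B^2$ and the noiseless score corresponding to the loss $\cD_{H_\Sigma}(m)+C\eps$. Consider the first level that is at least $y+\eps$. With probability at least $1-\eps-o(1)$, an output is accepted at this level or earlier. Its loss is then at most $\cD_{H_\Sigma}(m)+(C+3)\eps$. Since $L\le B^2$, the final output satisfies
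\[
\E L(\hat A,\Sigma)\le\cD_{H_\Sigma}(m)+(C+3+B^2)\eps+o(1)
\]
uniformly on $\cP_p$.

\emph{The mean.} Average $p$ further samples, with entries truncated at $\pm p$ and rounded to multiples of $1/p$. Project the average onto the ball $|\mu|^2\le Bp$. This takes $O(p\log p)$ nats and gives $\E|\hat\mu-\mu|^2=O(1)$. With $\hat\Sigma=\hat A^{-1}$, we get $p^{-1}\E D(f_{\mu,\Sigma}\Vert\hat f)=\E L(\hat A,\Sigma)+O(1/p)$.

For fixed $\eps$, this learner halts after $O(p)$ samples. It uses at most $(m-2\eps+\zeta)p^2+O(p\log p)$ nats. Both are within the allowances $N$ and $M$ for large $p$. Let $\eps=\eps_p\to0$ slowly enough.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
Since $\log b=o(p^2)$, the memory left to the learner still satisfies \Mem. Also $p\ll N\ll N'\ll b/p$.

Let $\mathsf L_t=\hat f(x_t)/f_0(x_t)$ at monitoring times, and $\mathsf L_t=1$ at other times. Put $\mathsf R_0=0$ and $\mathsf R_t=(1+\mathsf R_{t-1})\mathsf L_t$. The density $\hat f$ is determined by the past, so $\mathsf R_t-t$ is a $\PP_\infty$-martingale. If $W_t>0$, then $W_t\le\log\mathsf R_t$. Thus
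\[
\E_\infty[\tau^*\wedge t]=\E_\infty\mathsf R_{\tau^*\wedge t}\ge e^b\,\PP_\infty(\tau^*\le t).
\]
If $\tau^*$ is almost surely finite, letting $t\to\infty$ gives $\ARL\ge e^b$. Otherwise $\ARL=\infty$.

By Theorem~\ref{thm:lower}, it remains to prove the upper bound on the delay when $d=D_\infty-\cD_H(m)>0$. Whatever the history, a new cycle starts within $N+N'$ steps of the change. From then on, the sums $\xi_1,\xi_2,\dots$ of the rounded log-likelihood ratios in successive cycles are i.i.d.\ and independent of that history. The alarm sounds no later than the first cycle at which their partial sums reach $b$.

Theorem~\ref{thm:learn} and the continuity of $\cD_H$ in $H$ give, uniformly over rotations of $\Sigma$,
\[
\E\xi_1\ge N'\big[D_p-\E D(f_{\mu,\Sigma}\Vert\hat f)-1\big]\ge N'p\,(d-o(1)).
\]
Also $\E\xi_1^2=O((N'p)^2)$, because the true and estimated parameters lie in $\cP_p$. The expected overshoot of a random walk with positive drift is at most $\E\xi_1^2/\E\xi_1$ \cite{lorden70}. By Wald's identity, the expected number of cycles is at most $b/\E\xi_1+O(1)$. Therefore
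\[
\oW(\tau^*)\le(N+N')\Big[\frac{b}{N'p\,(d-o(1))}+O(1)\Big]=(1+o(1))\frac{b}{pd}.
\]
This proves the theorem.\hfill$\square$

\section{Proofs of Proposition~\ref{prop:eval} and Corollary~\ref{cor:mp}}
Take $\Sigma\in\KK$ with $H_\Sigma\to H$. We use two elementary bounds. First, for $0<\delta\le B$, the orbit $\{U\Sigma U^\top\}$ has a $\delta$-net for $\|\cdot\|_2$ of size at most $(3B/\delta)^{p(p+1)/2}$. Second, $L(\Sigma_1^{-1},\Sigma_2)\le C\|\Sigma_1-\Sigma_2\|_2^2$ for $\Sigma_1,\Sigma_2\in\KK$.

\begin{proof}[Proof of part 1]
The point mass $Q$ at $1/\!\int x\,H(\dd x)$ gives $\cD_H(m)\le\cD_H^0$. Some ball of the net has Haar probability at least $(\delta/3B)^{p(p+1)/2}$. By invariance, so does the ball of radius $2\delta$ around $\Sigma$. Take $A=\Sigma^{-1}$ and $\delta=3Be^{-2m}$. Then $\Lambda_{Q,H}(\lambda)\ge-m-4C\lambda\delta^2$, and hence $\cD_H(m)\le4C\delta^2$. If this $\delta$ exceeds $B$, use $\cD_H\le B^2$ instead.

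For the lower bound, let $Q$ have variance $s^2$. Strong convexity of $-\log$ shows that the Haar mean of $L(A_U,\Sigma)$ is at least $\cD_H^0+s^2/(4B^2)-o(1)$. The function $U\mapsto p^2L(A_U,\Sigma)$ has Frobenius Lipschitz constant at most $Bp^{3/2}(s+o(1))$. The law of $A_U$ is unchanged if $U$ is restricted to $SO(p)$. On that group, $1$-Lipschitz functions are sub-Gaussian with variance proxy $O(1/p)$ \cite[Ch.~5]{meckes}. So, for some $C'=C'(B)$,
\[
-\Lambda_{Q,H}(\lambda)/\lambda\ge\cD_H^0+s^2/(4B^2)-C'\lambda s^2.
\]
Take $\lambda=1/(4B^2C')$ in \eqref{eq:DR}.
\end{proof}

\begin{proof}[Proof of part 2]
Let $H_A\to Q$, and let $\hat S$ be the sample covariance of $n\sim p/\gamma$ draws from $\cN(0,A^{-1})$. By the Wishart formula, its eigenvalues have density
\[
c_{n,p}\prod_{i<j}|y_i-y_j|\ \prod_iy_i^{-(p+1)/2}\ \exp\big\{p^2\Lambda_p(n/p;A,\mathrm{diag}(y))\big\},
\]
where $c_{n,p}$ does not depend on $A$. Fix a compact interval in $(0,\infty)$ that contains $[1/B,B]$, and that contains all these eigenvalues with probability $1-o(1)$. Consider the configurations in this interval whose empirical law lies in a weak neighborhood of $H$. Voiculescu's formula \cite[Ch.~5]{hp} states that $p^{-2}\log\int\prod_{i<j}|y_i-y_j|\,\dd y$, taken over this set, tends to $\frac12\iint\log|x-y|\,H(\dd x)H(\dd y)$ as $p\to\infty$ and then the neighborhood shrinks. In the same limit, $p^{-2}$ times the log-probability of the set is therefore
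\[
p^{-2}\log c_{n,p}+\cE(H)+\Lambda_{Q,H}(1/\gamma)+o(1).
\]
For $A=I$ and $H=\mathrm{MP}_\gamma$, the probability tends to one. This identifies $\lim p^{-2}\log c_{n,p}=\phi(\gamma)/\gamma-\chi(\gamma)$. In general the probability is at most one, so
\begin{equation}\label{eq:slb}
-\Lambda_{Q,H}(1/\gamma)\ge\cE(H)-\chi(\gamma)+\phi(\gamma)/\gamma\qquad\text{for all $Q$ and all $\gamma\in(0,1)$.}
\end{equation}
This proves the inequality in part 2.

Equality holds in \eqref{eq:slb} when $H$ is the limiting spectrum of $\hat S$. Under the hypothesis of part 2, this is the case for some $Q$, after enlarging $B$ if necessary. Direct differentiation gives $\chi'(\gamma)=\phi'(\gamma)/\gamma$. So the right side of \eqref{eq:slb}, as a function of $1/\gamma$, has derivative $\phi(\gamma)$. The concave function $-\Lambda_{Q,H}$ touches it from above at $1/\gamma$, and thus has the same tangent there. Hence $-\Lambda_{Q,H}(\lambda)\le m+\lambda\phi(\gamma)$ for all $\lambda$, where $m=\cE(H)-\chi(\gamma)$. This gives $\cD_H(m)\le\phi(\gamma)$.
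\end{proof}

\begin{proof}[Proof of part 3]
Let $\Xi\sim\pi$ and $n\le p/\gamma$. Compare the law of the samples with the uniform mixture over the net with $\delta=\sqrt\gamma$, as in \cite{yb}. This gives
\[
p^{-2}\,\mathsf I(\Xi;x_1,\dots,x_n)\le\tfrac14\log(1/\gamma)+C+o(1).
\]
The Bayes-optimal Gaussian estimate has mean $\mu$ and covariance $\E[\Xi\mid x_1,\dots,x_n]\in\KK$. Apply \eqref{eq:DV} to the posterior with $\lambda=1/\gamma'$, take expectations, and use \eqref{eq:unif} and \eqref{eq:slb}. The Bayes risk is at least
\[
\phi(\gamma')+\gamma'\big[\cE(H)-\chi(\gamma')-\tfrac14\log(1/\gamma)-C\big]-o(1).
\]
We have $\gamma'/4\le\phi(\gamma')\le\gamma'/2$, so $\chi(\gamma')=\frac14\log\gamma'+O(1)$. The bracket is therefore nonnegative for $\gamma'=4c\gamma$, with $c=c(B,H)$ small. The risk is then at least $c\gamma-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mp}]
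The function $\chi$ is increasing and tends to $-\infty$ at $0$, so $\gamma$ is well defined. Let $\hat S$ be the sample covariance of $n\sim p/\gamma$ standard normal vectors, and let $\hat S_0$ be that of the first $n_0\sim p/\gamma_0$ of them. The scaled matrix-beta variable $\Omega=\hat S^{-1/2}\hat S_0\hat S^{-1/2}$ is independent of $\hat S$. It has a limiting spectrum that is compactly supported in $(0,\infty)$ \cite{wachter}. The matrices $\hat S_0$ and $\Omega^{1/2}\hat S\,\Omega^{1/2}$ have the same eigenvalues. Thus $\mathrm{MP}_{\gamma_0}$ is a limiting sample covariance spectrum with ratio $\gamma$, and part 2 gives $\cD_H(m)=\phi(\gamma)$. Finally, $D_\infty=\phi(\gamma_0)>\phi(\gamma)$. Apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

\end{document}
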